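# A Short Proof of the Optimal Single Content Policy for Dynamic Content Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a local cache that may hold a copy of a content that keeps changing at a central server. Requests and updates are independent Poisson processes with positive rates, and decisions are taken at request epochs. The cache pays a fixed positive cost per fetch, a positive cost per missed update when it serves its copy, and a non-negative holding cost per unit time. Koley and Singh showed that a policy with two thresholds on the age of the copy minimizes the average cost, and they based a Whittle index policy on this theorem. We give a short, self-contained proof of their full theorem. We write down one relative value function for all holding costs and check Bellman's equations by integrating an exact derivative. The proof needs no value iteration, no existence theory for average cost problems and no solving of differential equations.

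## I. Introduction

Content distribution networks place copies of news feeds, web pages and similar items close to their users. These items change at the server, so the copies grow stale. Staleness is measured by the age-of-version (AoV) [2], the number of updates that a copy has missed.

Koley and Singh [1] model a cache of such items as a restless multi-armed bandit. Whittle's relaxation [3] replaces the capacity constraint with a holding cost and leaves one problem for each content. Their main result [1, Theorem 2] solves this single content problem, which poses the following difficulties.

1. *Continuous state:* The age of a copy is an unbounded real number, so finite state theory does not supply a solution of Bellman's equations.
2. *Coupled decisions:* The cache chooses how to serve a request and also whether to retain the copy.
3. *Implicit thresholds:* The optimal thresholds solve a pair of nonlinear equations, and the policy changes form with the holding cost.

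We handle all three with one explicit function, which measures the worth of a cached copy of a given age.

### A. Related Work

Abolhassani et al. [2] introduce the AoV based cost model. Abolhassani et al. [4, Theorem 2] find the optimal refresh threshold for a content that is never discarded, which corresponds to zero holding cost. Abolhassani, Eryilmaz and Hou [5] obtain eviction timers under an average occupancy constraint, using value iteration and a vanishing discount argument. However, their timers can expire between requests, which the present model does not allow.

Koley and Singh [1] prove their theorem in five appendices. They appeal to convergence of relative value iteration to show that the relative value function is monotone. They then distinguish three cases according to how the terms in Bellman's equations cross, solve three differential equations, and match each case to a range of holding costs. They order the thresholds by differentiating an expression that involves the Lambert $W$ function.

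The same authors extend the model to waiting costs [6] and to unreliable wireless delivery [7]. We have not examined the detailed proofs of these extensions. Our comparison is with [1], which has the only proof of this particular statement that we know. Niño-Mora [8] gives a general method for verifying threshold optimality and indexability for bandits with two actions and an interval of states. The problem here has four actions, and we do not use that method.

The general ideas behind our proof are classical. Certifying average cost optimality by a bounded solution of Bellman's equations is standard; see Ross [9]. Our choice of solution is guided by the one-step look-ahead rule for monotone stopping problems [10], [11, Chapter 5], and by the reduction of a rate of return problem to a stopping problem [11, Chapter 6]. The solution agrees with the piecewise expressions at which [1, Lemmas 6 and 7] arrive. What we add is its uniform description and its direct verification. No cited result is used in our proofs.

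### B. Our Contribution

1. We prove [1, Theorem 2] by a single verification that covers every holding cost $C_h\ge 0$. Optimality holds among all history dependent, randomized policies.
2. We obtain existence, uniqueness and ordering of the thresholds from one scalar equation and the inequality $1-e^{-x}\le x$.
3. As supplements, we show that the bounded solution of Bellman's equations is unique up to an additive constant, and we recover the indexability and the Whittle indices of [1].

## II. System Model

We use the single content model of [1]. Throughout, $\beta,\lambda,c_a,c_f>0$, $0<p\le1$ and $C_h\ge0$. We write $\kappa=c_a\lambda$ and $x^+=\max\{x,0\}$.

*Content dynamics:* Updates occur at the server as a Poisson process of rate $\lambda$. The cache cannot see them without fetching.

*Request dynamics:* Requests arrive at the epochs $t_1<t_2<\cdots$ of an independent Poisson process of rate $\beta$. Each is, independently, for our content with probability $p$. All these epochs are decision epochs. The number of epochs up to time $T$ is $A(T)$, and $X$ denotes an exponential random variable of rate $\beta$.

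*States and actions:* Let $b\in\{0,1\}$ indicate whether the current request is for our content. The state is $(\tau,1,b)$ if the cache holds a copy of age $\tau$, i.e., one fetched $\tau$ time units ago. It is $(0,b)$ if the cache holds no copy. Table I lists the actions. In state $(0,0)$ there is no choice and no cost.

**Table I: Actions**

| Action | Service, if $b=1$ | Storage | Available in |
|---|---|---|---|
| 0 | cached copy | keep | $(\tau,1,1)$, $(\tau,1,0)$ |
| 1 | fetch | keep the fresh copy | $(\tau,1,1)$, $(0,1)$ |
| 2 | cached copy | discard | $(\tau,1,1)$, $(\tau,1,0)$ |
| 3 | fetch | discard | $(\tau,1,1)$, $(0,1)$ |

If a copy of age $\tau$ is kept, with $\tau=0$ for a fresh copy, the next state is $(\tau+X,1,b')$. Otherwise it is $(0,b')$. Here $X$ and $b'\sim\text{Bernoulli}(p)$ are independent of each other and of the past.

*Fetching, ageing and holding costs:* A fetch costs $c_f$. Serving the cached copy costs $c_a$ per missed update, which is $\kappa\tau$ in expectation. Keeping a copy costs $C_h$ per unit time, which is $C_h/\beta$ in expectation until the next epoch. The single stage cost $c(s,a)$ is the sum of those expected costs that apply.

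### A. The Average Cost Problem

A policy $\pi$ chooses the action $a_k$ in state $s_k$ at epoch $t_k$. It may use the observed history and may randomize. From any initial state, we wish to minimize

$$\limsup_{T\to\infty}\frac{J_\pi(T)}{T},\qquad\text{where } J_\pi(T)=\mathbb E_\pi\Bigg[\sum_{k=1}^{A(T)}c(s_k,a_k)\Bigg]. \tag{1}$$

## III. Single Content Problem

For a constant $\theta$ and a bounded measurable function $h$, Bellman's equations are

$$h(s)=\min_a\Big\{c(s,a)-\frac\theta\beta+\mathbb E\big[h(s_{k+1})\mid s_k=s,\ a_k=a\big]\Big\}.$$

We do not assume that they have a solution. Denote the relative costs of keeping a copy of age $\tau$ and of discarding it by

$$
\begin{aligned}
K(\tau)&=\frac{C_h-\theta}{\beta}+\mathbb E\big[p\,h(\tau+X,1,1)+(1-p)\,h(\tau+X,1,0)\big],\\
D&=-\frac\theta\beta+p\,h(0,1)+(1-p)\,h(0,0).
\end{aligned}\tag{2}
$$

The equations then read

$$h(0,0)=D,\tag{3}$$

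$$h(\tau,1,0)=\min\{K(\tau),D\},\tag{4}$$

$$h(0,1)=c_f+\min\{K(0),D\},\tag{5}$$

$$h(\tau,1,1)=\min\{\kappa\tau+h(\tau,1,0),\ h(0,1)\}.\tag{6}$$

In (6), the first term combines actions 0 and 2 through (4). The second combines actions 1 and 3 through (5).

Following [1], let

$$\tau^0=\frac{c_f}{\kappa},\qquad \tau^*=-\frac1{p\beta}+\sqrt{\frac1{(p\beta)^2}+\frac{2c_f}{p\beta\kappa}},\qquad I=p\beta c_f-p\kappa\big(1-e^{-\beta\tau^0}\big),$$

and consider the threshold equations

$$p\beta\kappa\Big(\tilde\tau\bar\tau-\frac{\bar\tau^2}{2}\Big)-C_h\bar\tau+\kappa\tilde\tau=c_f,\tag{7}$$

$$\beta(\tilde\tau-\bar\tau)+e^{-\beta(\tilde\tau-\bar\tau)}-1=\frac{C_h}{p\kappa}.\tag{8}$$

We also use the function

$$\phi(x)=p\beta\kappa\,\mathbb E\big[(x-X)^+\big]=\begin{cases}p\kappa\,(\beta x+e^{-\beta x}-1),&x\ge0,\\ 0,&x\le 0.\end{cases}\tag{9}$$

It is continuous, it is strictly increasing on $[0,\infty)$, and $\phi(\tau^0)=I$.

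**Lemma 1.** For $0\le C_h\le I$, equations (7) and (8) have exactly one solution with $0\le\bar\tau\le\tilde\tau$. This solution is $(\tau^*,\tau^*)$ for $C_h=0$ and $(0,\tau^0)$ for $C_h=I$. For $0<C_h\le I$ it satisfies

$$0\le\bar\tau<\tau^*<\tilde\tau\le\tau^0.$$

*Proof:* Put $\delta=\tilde\tau-\bar\tau\ge0$. Equation (8) says $\phi(\delta)=C_h$, which determines a unique $\delta\in[0,\tau^0]$. Let $q(t)=t+p\beta t^2/2$, so that $q(\tau^*)=\tau^0$. On substituting $\tilde\tau=\bar\tau+\delta$ and $C_h=\phi(\delta)$, equation (7) becomes

$$q(\bar\tau)+\delta+p\big(1-e^{-\beta\delta}\big)\bar\tau=\tau^0.\tag{10}$$

As a function of $\bar\tau\ge0$, the left side increases continuously and strictly from $\delta$ to infinity. Hence there is exactly one root. It is $\tau^*$ if $\delta=0$, and $0$ if $\delta=\tau^0$. The left side is at least $\bar\tau+\delta$, so $\tilde\tau\le\tau^0$. If $\delta>0$, then (10) and $1-e^{-\beta\delta}\le\beta\delta$ give

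$$q(\bar\tau)<q(\tau^*)\le q(\bar\tau)+\delta+p\beta\delta\bar\tau<q(\bar\tau+\delta).$$

Since $q$ is increasing on $[0,\infty)$, we get $\bar\tau<\tau^*<\tilde\tau$. ∎

**Theorem 2** (Koley and Singh [1, Theorem 2]). In the model of Section II, let $\pi^*$ and $\theta$ be as in Table II, with the thresholds $\bar\tau,\tilde\tau$ given and ordered by Lemma 1. Then Bellman's equations have a solution $(\theta,h)$ with $h$ bounded, and every action listed in the table attains the minimum in its state. From every initial state, $\pi^*$ minimizes (1) and the minimum is $\theta$.

**Table II: Optimal actions and optimal cost**

| Holding cost | $\pi^*(\tau,1,1)$ | $\pi^*(\tau,1,0)$ | $\pi^*(0,1)$ | $\theta$ |
|---|---|---|---|---|
| $C_h=0$ | 0 if $\tau\le\tau^*$; 1 if $\tau>\tau^*$ | 0 | 1 | $p\beta\kappa\tau^*$ |
| $0<C_h<I$ | 0 if $\tau\le\bar\tau$; 2 if $\bar\tau\le\tau\le\tilde\tau$; 1 if $\tau>\tilde\tau$ | 0 if $\tau\le\bar\tau$; 2 if $\tau\ge\bar\tau$ | 1 | $p\beta\kappa\tilde\tau$ |
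| $C_h\ge I$ | 2 if $\tau\le\tau^0$; 3 if $\tau>\tau^0$ | 2 | 3 | $p\beta c_f$ |

**Remark 1.** The following picture motivates the proof but is not needed in it. Suppose that each request for the content pays the cache $\kappa\tilde\tau$. A copy of age $t$, served only when this is profitable, then earns at the net rate $w(t)$ in (12) below. Since $w$ is non-increasing, it is natural to discard once $\mathbb E[w(\tau+X)]$ reaches zero, and this is (8). Equation (7) says that a fetch breaks even: $c_f$ equals the payment plus the worth $V(0)$ of a fresh copy.

*Proof of Theorem 2:* For $C_h>I$, set $(\bar\tau,\tilde\tau)=(0,\tau^0)$. Then, for every $C_h\ge0$, equation (7) holds, the cost in Table II is $\theta=p\beta\kappa\tilde\tau$, and

$$\phi(\tilde\tau-\bar\tau)\le C_h,\quad\text{with equality if } C_h\le I.\tag{11}$$

In particular, equality holds whenever $\bar\tau>0$. Define

$$w(t)=p\beta\kappa(\tilde\tau-t)^+-C_h,\qquad V(\tau)=\int_{\min\{\tau,\bar\tau\}}^{\bar\tau}w(t)\,dt.\tag{12}$$

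For $0\le t<\bar\tau$, (9) and (11) give $C_h=\phi(\tilde\tau-\bar\tau)\le p\beta\kappa(\tilde\tau-t)$, so $w(t)\ge0$. Thus $0\le V\le V(0)$, and $V$ vanishes on $[\bar\tau,\infty)$. Moreover, (7) says exactly that $V(0)=c_f-\kappa\tilde\tau$.

We claim that Bellman's equations are solved by

$$h(0,b)=b\kappa\tilde\tau,\qquad h(\tau,1,b)=b\kappa\min\{\tau,\tilde\tau\}-V(\tau).\tag{13}$$

*(a) Keep or discard.* Substituting (13) in (2) gives $D=0$, which is (3). It also gives

$$K(\tau)=-\mathbb E\Big[\frac{w(\tau+X)}{\beta}+V(\tau+X)\Big]=-e^{\beta\tau}\int_\tau^\infty e^{-\beta t}\big(w(t)+\beta V(t)\big)\,dt.\tag{14}$$

If $\tau\ge\bar\tau$, then $V(\tau+X)=0$. By (9) and (11),

$$\beta K(\tau)=C_h-\phi(\tilde\tau-\tau)\ge0.\tag{15}$$

If $\tau<\bar\tau$, then (11) is an equality, so $K(\bar\tau)=0$ by (15). The part of the integral in (14) beyond $\bar\tau$ therefore vanishes. On $(\tau,\bar\tau)$ we have $w=-V'$, so the integrand is the derivative of $-e^{-\beta t}V(t)$. Hence $K(\tau)=-V(\tau)\le0$.

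In both cases $\min\{K(\tau),D\}=-V(\tau)$, which is (4).

*(b) Serve or fetch.* By (a), the right side of (5) is $c_f-V(0)=\kappa\tilde\tau$, so (5) holds. The two terms in (6) are $\kappa\tau-V(\tau)$ and $\kappa\tilde\tau$. For $\tau\le\tilde\tau$ the first is the minimum, because $V\ge0$. For $\tau>\tilde\tau$ the second is the minimum, because $V(\tau)=0$. In both cases the minimum equals $h(\tau,1,1)$, so (6) holds.

*(c) The minimizing actions.* By (b), it is minimizing to serve a cached copy if $\tau\le\tilde\tau$ and to fetch otherwise. By (a), it is minimizing to discard a copy of age at least $\bar\tau$. For $C_h\ge I$ this covers every copy, fresh or not, and gives the last row of Table II.

For $C_h<I$ we have $K\le0$ on $[0,\bar\tau]$. So it is minimizing to keep a copy of age at most $\bar\tau$, including a fresh one. This gives the middle row. For $C_h=0$ we have $\bar\tau=\tilde\tau=\tau^*$, and (15) shows that $K=0$ beyond $\tau^*$. Keeping is then minimizing at every age, which gives the first row.

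*(d) Optimality.* Let $\mathcal F_k$ be the history up to and including $(t_k,s_k,a_k)$. Under any policy, Bellman's equations give

$$c(s_k,a_k)\ge\frac\theta\beta+h(s_k)-\mathbb E\big[h(s_{k+1})\mid\mathcal F_k\big],$$

with equality under $\pi^*$. Multiply by the $\mathcal F_k$-measurable indicator of $\{t_k\le T\}$, take expectations and sum over $k\ge1$. The sums on the right converge absolutely, since $h$ is bounded and $\mathbb E[A(T)]=\beta T$. They telescope to

$$J_\pi(T)\ge\theta T+\mathbb E_\pi\big[h(s_1)-h(s_{A(T)+1})\big],$$

again with equality under $\pi^*$. The values of $h$ lie in $[-V(0),\kappa\tilde\tau]$, an interval of length $c_f$. Hence $J_\pi(T)\ge\theta T-c_f$ for every policy, while $J_{\pi^*}(T)\le\theta T+c_f$. Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎

The rest of this section is supplementary. The next lemma shows that the minimizing actions do not depend on our choice of $h$.

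**Lemma 3.** If $(\theta_1,h_1)$ solves (3)–(6) and $h_1$ is bounded and measurable, then $\theta_1=\theta$ and $h_1$ differs from (13) by a constant.

*Proof:* See the Appendix. ∎

### A. Indexability

Let the passive set $\mathcal P(C_h)$ consist of the states for which Table II lists action 2 or 3. We leave out $(0,0)$, where there is no choice. The content is *indexable* if $\mathcal P(C_h)$ grows monotonically from the empty set to the set of all remaining states as $C_h$ increases from zero.

**Corollary 4** ([1, Theorem 4]). The content is indexable.

*Proof:* The passive set is empty for $C_h=0$ and contains all these states for $C_h\ge I$. In between,

$$\mathcal P(C_h)=\{(\tau,1,1):\bar\tau\le\tau\le\tilde\tau\}\cup\{(\tau,1,0):\tau\ge\bar\tau\}.$$

The gap $\delta$ increases strictly with $C_h\in[0,I]$, and the left side of (10) increases strictly in both $\delta$ and $\bar\tau$. Hence $\bar\tau$ decreases strictly on this range. The cost of each policy is non-decreasing in $C_h$, and therefore so are the optimal cost $\theta$ and $\tilde\tau=\theta/(p\beta\kappa)$. ∎

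### B. Whittle Indices

The Whittle index is $W(s)=\inf\{C_h\ge0:s\in\mathcal P(C_h)\}$. The caching policy of [1] uses it in the states $(0,1)$ and $(\tau,1,0)$.

**Corollary 5** ([1, Theorem 5]). We have $W(0,1)=I$, and $W(\tau,1,0)=0$ for $\tau\ge\tau^*$. For $\tau<\tau^*$, we have $W(\tau,1,0)=\phi(\delta)$, where $\delta$ is the unique positive solution of (10) with $\bar\tau=\tau$.

*Proof:* The first claim is read from Table II. The second holds because $\bar\tau<\tau^*$ for every $C_h>0$. For $\tau<\tau^*$ we have $q(\tau)<\tau^0$, so (10) with $\bar\tau=\tau$ has a unique positive solution $\delta$, and $\delta\le\tau^0$. The strictly decreasing threshold $\bar\tau$ thus reaches $\tau$ exactly at $C_h=\phi(\delta)$. ∎

## IV. Conclusion

We have reproved the theorem of Koley and Singh on the single content problem with holding cost. Lemma 1 reduces the thresholds to one monotone equation. Theorem 2 then follows by checking the single function (13) against Bellman's equations. A natural next question is whether a similar verification handles the models with waiting costs [6] and unreliable delivery [7].

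## References

[1] A. Koley and C. Singh, "Dynamic content caching using restless multi-armed bandits," arXiv:2404.12468, 2024. Also listed as "Fresh caching of dynamic contents using restless multi-armed bandits."

[2] B. Abolhassani, J. Tadrous, A. Eryilmaz, and E. Yeh, "Fresh caching for dynamic content," in *Proc. IEEE INFOCOM*, 2021.

[3] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[4] B. Abolhassani, J. Tadrous, A. Eryilmaz, and S. Yüksel, "Optimal push and pull-based edge caching for dynamic content," arXiv:2401.03613, 2024.

[5] B. Abolhassani, A. Eryilmaz, and T. Hou, "SwiftCache: Model-based learning for dynamic content caching in CDNs," arXiv:2402.17111, 2024.

[6] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627, 2024.

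[7] A. Koley and C. Singh, "Fresh caching of dynamic contents using restless multi-armed bandits over wireless access," *IEEE Transactions on Networking*, vol. 34, 2026.

[8] J. Niño-Mora, "Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis," arXiv:2607.22557, 2026.

[9] S. M. Ross, "Average cost semi-Markov decision processes," *Journal of Applied Probability*, vol. 7, pp. 649–656, 1970.

[10] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[11] T. S. Ferguson, *Optimal Stopping and Applications*. Electronic text, Mathematics Department, UCLA.

## Appendix: Proof of Lemma 3

Subtract a constant so that $h_1(0,0)=0$. The telescoping argument in step (d) applies to $(\theta_1,h_1)$ and the policy that takes the lowest numbered minimizing action. Hence $\theta_1$ is the optimal cost, i.e., $\theta_1=\theta$. Equation (3) then gives $h_1(0,1)=\theta/(p\beta)=h(0,1)$.

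By (6) and boundedness, there is an $R>0$ such that $h_1(\tau,1,1)=h(0,1)=h(\tau,1,1)$ for all $\tau>R$. Let $\Delta=|h_1-h|$ and $m=\sup_s\Delta(s)$, and define $K_1$ by (2) with $h_1$ in place of $h$. Equations (6), (4) and (2) give, in turn,

$$\Delta(\tau,1,1)\le\Delta(\tau,1,0)\le|K_1(\tau)-K(\tau)|\le\big(1-pe^{-\beta R}\big)m.$$

The last step holds because $\Delta$ vanishes at the next state whenever $b'=1$ and $X>R$. Since $\Delta(0,0)=\Delta(0,1)=0$, we obtain $m\le(1-pe^{-\beta R})m$. Hence $m=0$. ∎
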